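# Online Submodular Minimization with Simultaneous Queries: A Tight $T^{2/3}$ Rate in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In online submodular minimization, a learner selects a subset of $n$ elements in each of $T$ rounds. With $n+1$ evaluations of each loss function, the optimal regret is $\Theta(\sqrt{nT})$. With $k$ evaluations chosen simultaneously, previous work gives an upper bound of order $n\sqrt{T/k}$ and a lower bound of order $\sqrt{nT}+n\sqrt{T/2^k}$. We show that neither is tight against an adaptive adversary. For all $k\ge2$ and $T\le n^2/k$, the minimax regret is, up to logarithmic factors,
$$\min\Big\{T,\ \sqrt{nT}+n\sqrt{T/2^k}+(nT^2/k)^{1/3}\Big\}.$$
In particular, matching the full-information rate at every horizon requires $\tilde\Omega(n^{1/3})$ simultaneous queries. The upper bound is attained in polynomial time. The lower bound combines losses that can be inspected only through a narrow window with a planted comparator that the queries fail to detect.

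## 1 Introduction

Many tasks, from image segmentation to pricing, call for repeatedly choosing a set under a submodular cost that changes over time. The cost is often available only through a few experiments, which must be launched together before conditions change. A basic question is how many such experiments it takes to learn as quickly as if the whole function were revealed.

Formally, a function $F:2^{[n]}\to[0,1]$ is submodular if $F(X)+F(Y)\ge F(X\cup Y)+F(X\cap Y)$ for all $X,Y$. In round $t$ an adversary selects a submodular $F_t$, knowing the learner's plays and queries from earlier rounds. The learner selects a set $S_t$ to play and $k$ sets to query. Only then does it receive the $k$ values of $F_t$. The minimax regret is
$$\mathcal R(n,k,T)\triangleq\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^TF_t(S_t)-\min_{S\subseteq[n]}\sum_{t=1}^TF_t(S)\Big].$$

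Hazan and Kale [1] showed that $k=n+1$ gives the full-information rate $\sqrt{nT}$. Ito [2] studied $k$-point feedback for stochastic losses. He proved that the optimization error is $O(n/\sqrt{kT})$ for $2\le k\le n$, and $\Omega(\sqrt{n/T}+n/\sqrt{2^kT})$ whenever this quantity is at most one. Both arguments carry over to regret. The bounds agree when $k$ is constant or of order $n$, and the rate in between was left open. For logarithmic $k$ they differ by a factor of about $\sqrt n$.

### 1.1 Contribution

We determine the online rate for every $k\ge2$ in the high-dimensional regime $T\le n^2/k$. It contains a term that appears in neither earlier bound. For $k=\lceil2\log n\rceil$ and $n\le T\le n^2/k$, the comparison is as follows, omitting logarithms.

| Previous lower bound | Minimax regret (this work) | Previous upper bound |
|:-:|:-:|:-:|
| $\sqrt{nT}$ | $n^{1/3}T^{2/3}$ | $n\sqrt T$ |

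In terms of accuracy, the number of rounds needed to reach average regret $\epsilon$, for $\epsilon$ between $n^{-1/3}$ and a small constant, is
$$\tilde\Theta\Big(\frac n{\epsilon^2}+\frac{n^2}{2^k\epsilon^2}+\frac n{k\epsilon^3}\Big).\tag{1}$$
Thus about $\log n$ queries give the full-information dependence on $n$, while about $1/\epsilon$ queries are necessary and sufficient for the full-information dependence on $\epsilon$.

Our results have two limits. Both bounds hold for all $T$, but they need not match when $T>n^2/k$. Also, the new lower bound uses an adversary that reacts to past queries. We do not claim it for oblivious or i.i.d. losses.

### 1.2 Theoretical Basis

We first explain where the third term comes from. Throughout, $n,k\ge2$, $\log$ has base 2, $a\wedge b\triangleq\min(a,b)$ and $a\vee b\triangleq\max(a,b)$. The letters $c,C$ denote positive universal constants, and $g(S)\triangleq\sum_{a\in S}g_a$.

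Subgradient descent maintains a point $x\in[0,1]^n$ and needs the marginal values of $F_t$ along the sorted order of $x$. Suppose we cut that order into $m$ blocks of width $1/m$ and shuffle each block. This costs $1/m$ per round. In return, elements with large marginals rarely land near each other, and a logarithmic number of simultaneous queries gives a good estimate for a whole block. The learner must still guess which block matters, so the variance is about $m/k$. The resulting regret term is
$$T/m+\sqrt{nTm/k},$$
which is smallest at $m=(kT/n)^{1/3}$.

For the lower bound, we arrange the elements in $m$ layers. Each loss carries a signal about one layer. A query sees the signal only if it contains nearly all earlier layers and almost nothing of the later ones, so each query can inspect only $O(1)$ layers.

The difficulty is that a single comparator must profit from all the layers. We plant a random set whose density decreases slowly across the layers, and lower the losses at that set without changing any value the learner sees. Hiding the set costs about $m^2/n$ per round, and the signal is worth up to $1/m$. The construction therefore works up to $m\approx n^{1/3}$.

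### 1.3 Related Works

The closest work is that of Ito [2], described above. Our algorithm uses the subgradient framework of Hazan and Kale [1] and the bound on subgradient norms from [1, 3]. With one observation per round, [1] gives regret $O(nT^{2/3})$, and bandit convex optimization gives $\mathrm{poly}(n)\sqrt T$ up to logarithms [4]. Farzin, Braun and Shames [5] recently studied dynamic regret with zeroth-order estimators. Multi-point feedback for convex losses was introduced by Agarwal, Dekel and Xiao [6].

For a single fixed submodular function, a line of work [7, 8, 9] reduced the cost of approximate minimization to $\tilde O(n/\epsilon^2)$ evaluations. These methods query sequentially and reuse information across iterations, and neither is possible here. Our estimator instead combines the bit tests used in group testing [10] with randomized telescoping [11].

Planting a set that queries cannot detect is a standard device in submodular lower bounds [12, 13]. Hidden layered partitions appear in lower bounds for parallel minimization [14, 15]. Those works concern one fixed function, whereas our comparator must remain hidden while the layers move. Our information bounds follow the coordinatewise method of [16] for estimation under communication constraints.

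## 2 Shuffled Block Descent

Given a submodular $F$ and an ordering of its ground set, the *greedy vector* has entries $g_a=F(P_a\cup\{a\})-F(P_a)$, where $P_a$ is the set of elements before $a$. Submodularity gives
$$g(S)\le F(S)-F(\emptyset)\quad\text{for all }S,\ \text{with equality for prefixes.}\tag{2}$$
Applying (2) to $S$ and to its complement shows that
$$|g(S)|\le\max F-\min F\quad\text{for all }S.\tag{3}$$

We begin with an estimator for one block. Let $h$ be submodular on a set $W$ of size $2^J$. Order $W$ uniformly at random, and let $g$ be the greedy vector. Label each element by its position in $\{0,\dots,2^J-1\}$, with bit 1 the least significant.

A *level-$j$ interval* $v$ consists of the $2^j$ elements that share given bits above bit $j$. Let $P_v$ be the set of elements before $v$, and put $h_v(X)=h(P_v\cup X)$. For $b\le j$, let $v^b$ contain the elements of $v$ whose bit $b$ is 1, and define the test
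$$z_b(v)=\mathbb I\big\{|h_v(v^b)-h_v(\emptyset)|>|h_v(v)-h_v(v^b)|\big\}.$$
Let $\mathrm{dec}(v)$ be the element of $v$ whose low bits are $z_1(v),\dots,z_j(v)$. If one element accounts for most of the variation of $h_v$, these tests identify it.

Decoding both an interval and its parent would take about $2J$ queries. To use about $J$, we pass between the two decoders one bit at a time. For $v$ at level $j<J$ with parent $v'$, and $0\le r\le j+1$, let $d_r(v)$ be obtained from $\mathrm{dec}(v)$ by replacing its lowest $r$ bits with those of $\mathrm{dec}(v')$. Then $d_0(v)=\mathrm{dec}(v)$ and $d_{j+1}(v)=\mathrm{dec}(v')$. Writing $e_a$ for the unit vectors, telescoping gives
$$g=g(W)\,e_{\mathrm{dec}(W)}+\sum_{j<J}\ \sum_{v\text{ at level }j}\ \sum_{r=0}^{j}g(v)\big(e_{d_r(v)}-e_{d_{r+1}(v)}\big).\tag{4}$$

**Definition 1 (block sampler).** Give the first term of (4) weight 1. Give the term $(v,r)$ weight $1/i$, where $v'$ is the $i$-th interval of its level, counted from the nearer end. Choose one term with probability proportional to its weight, independently of the ordering. Output that term divided by its probability.

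The first term needs $J+2$ queries. The term $(v,r)$ needs three prefix values, $r+1$ tests on $v'$ and $j-r$ tests on $v$, for at most $J+3$ queries. All of them are fixed before any answer is seen.

---

**Algorithm 1** Shuffled Block Descent

1. **Input:** $n,k,T$ and a step size $\eta$.
2. Set $J=0\vee\big((k-3)\wedge\lceil\log n\rceil\big)$, $K=1\vee\lfloor k/(J+3)\rfloor$, $m=\lceil(kT/n)^{1/3}\rceil$ and $x_1=0$.
3. **For** $t=1,\dots,T$:
   - Sort the elements by decreasing $x_t$. Cut the order into $M\le m+n2^{-J}$ blocks of size at most $2^J$, with $x_t$ varying by at most $1/m$ on each.
   - Let $y_t$ equal, on each block, the minimum of $x_t$ there. Play $S_t=\{a:y_{t,a}\ge U\}$ for $U$ uniform on $(0,1]$.
   - For a block $W$, define $h_W(X)=F_t(P_W\cup X)$, where $P_W$ is the union of the earlier blocks. Pad $W$ to size $2^J$ with dummy elements that $h_W$ ignores.
   - Independently $K$ times, choose a uniform block, apply the block sampler, discard dummy coordinates and multiply by $M$. Let $\xi_t$ be the average of the results.
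   - Let $x_{t+1}$ be the Euclidean projection of $x_t-\eta\xi_t$ onto $[0,1]^n$.

---

The algorithm makes at most $k$ simultaneous queries per round and runs in polynomial time.

**Theorem 2.1.** *For all $n,k\ge2$ and $T\ge1$, Algorithm 1, with the step size given in Appendix A, has expected regret at most*
$$C\log^4n\cdot\Big(\sqrt{nT}+n\sqrt{T/2^k}+(nT^2/k)^{1/3}\Big).$$

The proof is in Appendix A. For i.i.d. losses, returning a uniformly chosen $S_t$ gives optimization error at most this bound divided by $T$. Hence Ito's stochastic lower bound is tight up to logarithms at every accuracy $\epsilon\ge(1/k)\wedge(2^k/n)$.

### 2.1 Lower bounds

Our main theorem shows that the third term is unavoidable.

**Theorem 2.2.** *For all $n,k\ge2$ and $T\ge1$, with $L=\log(nkT)$,*
$$\mathcal R(n,k,T)\ge c\min\Big\{T,\ \sqrt{nT}+n\sqrt{T/2^k}+\frac1L\Big[\Big(\frac{nT^2}k\Big)^{1/3}\wedge\ n\Big(\frac T{k^2}\Big)^{1/3}\Big]\Big\}.$$

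The proof is in Appendix B. The first expression in brackets is the smaller one when $T\le n^2/k$, so the two theorems match in that range. Solving for $T$ gives (1), since $(n/\epsilon)^{3/2}\ge n/\epsilon^3$ for $\epsilon\ge n^{-1/3}$.

For $k\le n^{1/3}$, take $T=\lfloor n^2/k\rfloor$. The lower bound is then $\sqrt{nT}$ times a factor $\tilde\Omega\big(\sqrt{n^{1/3}/k}\big)$. This gives the following.

**Corollary 2.3.** *If $k(n)$ simultaneous queries per round give regret $\tilde O(\sqrt{nT})$ for all $T$, then $k(n)=\tilde\Omega(n^{1/3})$.*

## 3 Summary

We have determined, up to logarithmic factors, the minimax regret of submodular minimization with $k$ simultaneous queries for $T\le n^2/k$. Additional queries reduce the cost of identifying an element exponentially, but reduce the cost of locating the relevant layer only linearly. The second cost produces the $T^{2/3}$ term. We have not determined whether Theorem 2.2 is tight for all longer horizons, or whether an oblivious adversary can force the same term.

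## References

[1] E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.

[2] S. Ito. Submodular function minimization with noisy evaluation oracle. *NeurIPS*, 2019.

[3] S. Jegelka and J. Bilmes. Online submodular minimization for combinatorial structures. *ICML*, 2011.

[4] T. Lattimore. Bandit convex optimisation. arXiv:2402.06535.

[5] A. A. Farzin, P. Braun and I. Shames. Bandit online submodular minimisation using zeroth-order oracles. arXiv:2611.22130.

[6] A. Agarwal, O. Dekel and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 2010.

[7] D. Chakrabarty, Y. T. Lee, A. Sidford and S. C. Wong. Subquadratic submodular function minimization. *STOC*, 2017.

[8] Y. Hamoudi, P. Rebentrost, A. Rosmanis and M. Santha. Quantum and classical algorithms for approximate submodular function minimization. arXiv:1907.05378.

[9] B. Axelrod, Y. P. Liu and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020.

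[10] G. Cormode and S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM TODS*, 2005.

[11] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[12] M. Goemans, N. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[13] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM J. Computing*, 2011.

[14] D. Chakrabarty, Y. Chen and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. *FOCS*, 2021.

[15] D. Chakrabarty, A. Graur, H. Jiang and A. Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022.

[16] J. Acharya, C. Canonne, Z. Sun and H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

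# Appendices

## A Proof of Theorem 2.1

We first analyze the block sampler. Let $\Phi=\max h-\min h$, and write $h(a\mid X)=h(X\cup\{a\})-h(X)$. For an interval $v'$ of positive level and $a\in v'$, define
$$\Delta_a=\max_{X\subseteq v'\setminus\{a\}}|h_{v'}(a\mid X)|.$$
Let $a^*$ maximize $\Delta_a$, and put $\Lambda=\sum_{a\in v'\setminus\{a^*\}}\Delta_a$.

**Lemma A.1.** *If $v$ is a child of $v'$, every term $(v,r)$ of (4) has squared Euclidean norm at most $32\Lambda^2$.*

*Proof.* If $a^*\notin v$ or $\Delta_{a^*}\le3\Lambda$, then $|g(v)|\le4\Lambda$, and the claim follows.

Otherwise $a^*\in v$ and $\Delta_{a^*}>3\Lambda$. Changing the other elements moves $h_{v'}$ by at most $\Lambda$. Any two marginals of $a^*$ thus differ by at most $2\Lambda$, so each exceeds $\Lambda$ in absolute value.

A test on $v$ or $v'$ compares the increments from two disjoint parts, one of which contains $a^*$. Let $\Lambda_1$ and $\Lambda_2$ be the sums of $\Delta_a$ over $a\ne a^*$ in that part and in the other part. In absolute value, the increment containing $a^*$ exceeds $\Lambda-\Lambda_1\ge\Lambda_2$, and the other is at most $\Lambda_2$. Every test therefore returns the bit of $a^*$. Hence $d_r(v)=a^*$ for all $r$, and the term vanishes. ∎

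The next lemma uses the shuffle to show that two large marginals rarely share an interval.

**Lemma A.2.** *Suppose $v'$ has at least $s\ge1$ positions on each side of it. If $a,b$ are the elements at two fixed distinct positions of $v'$, then $\mathbb E[\Delta_a\Delta_b]\le16\Phi^2/s^2$.*

*Proof.* Let $h^+=h$ and $h^-(X)=h(W\setminus X)$. Both are submodular. Let $P^+$ and $P^-$ be the elements before and after $v'$. By submodularity,
$$\Delta_a\le\Delta_a^++\Delta_a^-,\qquad\Delta_a^\sigma\triangleq[h^\sigma(a\mid P^\sigma)]_+.$$

Fix signs $\sigma,\sigma'$ and let $q=\lfloor s/2\rfloor+1$. Draw distinct uniformly random elements $a_1,\dots,a_q,b_1,\dots,b_q$, and set
$$A_i=[h^\sigma(a_i\mid\{a_1,\dots,a_{i-1}\})]_+,\qquad B_l=[h^{\sigma'}(b_l\mid\{b_1,\dots,b_{l-1}\})]_+.$$
By (3), $\sum_iA_i\le\Phi$ and $\sum_lB_l\le\Phi$.

For $i,l\le q$ we have $i+l-2\le s$. We can therefore fix disjoint sets of $i-1$ positions in $P^\sigma$ and $l-1$ positions in $P^{\sigma'}$. Taking the marginals of $a$ and $b$ with respect to these smaller sets can only increase them. By exchangeability, the resulting pair has the law of $(A_i,B_l)$. Thus $\mathbb E[\Delta_a^\sigma\Delta_b^{\sigma'}]\le\mathbb E[A_iB_l]$.

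Averaging over $i,l$ gives the bound $\Phi^2/q^2\le4\Phi^2/s^2$. Summing over the four sign pairs completes the proof. ∎

**Lemma A.3.** *The output $\xi$ of the block sampler satisfies $\mathbb E\xi=\mathbb Eg$ and $\mathbb E\|\xi\|_2^2\le C(J+1)^6\Phi^2$.*

*Proof.* Unbiasedness follows from (4).

For the second moment, note that $\sum_{b\ne a}\Delta_b\ge\Lambda$ for each $a$. Hence $\Lambda^2\le\sum_{a\ne b}\Delta_a\Delta_b$, summed over ordered pairs. If $v'$ is the $i$-th interval from the nearer end with $i\ge2$, Lemma A.2 with $s=(i-1)|v'|$ gives $\mathbb E\Lambda^2\le64\Phi^2/i^2$.

Every term also has squared norm at most $2\Phi^2$. Together with Lemma A.1, this shows that a term of weight $w$ has expected squared norm at most $2^{11}w^2\Phi^2$.

The total weight is
$$Z\le1+4J^2\sum_{i\le2^J}1/i=O\big((J+1)^3\big).$$
Therefore $\mathbb E\|\xi\|_2^2\le\sum_{\text{terms}}(Z/w)\,2^{11}w^2\Phi^2=2^{11}Z^2\Phi^2$. ∎

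We can now prove Theorem 2.1.

*Proof.* The required blocks exist: cut $[0,1]$ into $m$ equal intervals, then split each group of elements into as few pieces of size at most $2^J$ as possible.

Condition on the past and on $F_t$. Let $\bar g_t$ be the mean greedy vector when each block is shuffled uniformly. Dummies do not affect the marginals of real elements, so $\mathbb E\xi_t=\bar g_t$. By (3), $\|\bar g_t\|_\infty\le1$ and $\|\bar g_t\|_1\le2$, so $\|\bar g_t\|_2^2\le2$.

Let $\Phi_W=\max h_W-\min h_W\le1$. Apply (3) to an ordering that puts a maximizer of $h_W$ first in each block $W$. This gives $\sum_W(\max h_W-h_W(\emptyset))\le1$. Doing the same with minimizers and adding gives $\sum_W\Phi_W\le2$. Lemma A.3 now yields
$$\mathbb E\|\xi_t\|_2^2\le V\triangleq2+C(J+1)^6\,\frac{m+n2^{-J}}K.$$
We set $\eta=\sqrt{n/(TV)}$.

The set $S_t$ is a union of initial blocks. By (2) and (3),
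$$\mathbb EF_t(S_t)-F_t(\emptyset)=\langle\bar g_t,y_t\rangle\le\langle\bar g_t,x_t\rangle+1/m,$$
while $F_t(S)-F_t(\emptyset)\ge\bar g_t(S)$ for every $S$. The regret is thus at most
$$\frac Tm+\mathbb E\max_{u\in\{0,1\}^n}\Big[\sum_t\langle\xi_t,x_t-u\rangle+\sum_t\langle\bar g_t-\xi_t,x_t\rangle+\Big\langle\sum_t(\xi_t-\bar g_t),u\Big\rangle\Big].$$

Telescoping $\|x_t-u\|_2^2$ bounds the first sum by $n/(2\eta)+(\eta/2)\sum_t\|\xi_t\|_2^2$. The second sum has mean zero and does not involve $u$. The third contributes at most $\sqrt{nTV}$, by Cauchy–Schwarz and orthogonality of martingale increments. The regret is therefore at most $T/m+2\sqrt{nTV}$.

Finally, $K\ge k/(2J+6)$ and $n2^{-J}\le1+8n2^{-k}$, so
$$V\le2+C\log^7n\cdot(m+n2^{-k})/k.$$
Substituting $m=\lceil(kT/n)^{1/3}\rceil$ proves the theorem. ∎

## B Lower bounds

### B.1 Information bounds

We begin with two standard estimates, in the style of [16]. For a sign vector $\theta$, let $\theta^e$ denote $\theta$ with coordinate $e$ flipped. Information is measured in nats.

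**Lemma B.1.** *Let $\theta$ be uniform, let $H$ have law $P_\theta$ given $\theta$, and put $\mu_e=\mathbb E[\theta_e\mid H]$. Then $\mathbb E\mu_e^2\le\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^e})$.*

*Proof.* By Pinsker's inequality, independence of the signs and convexity of KL,
$$\mathbb E\mu_e^2\le2I(\theta_e;H)\le2I(\theta_e;H\mid\theta_{-e})=2\,\mathbb E\,\mathrm{KL}\Big(P_\theta\,\Big\|\,\frac{P_\theta+P_{\theta^e}}2\Big)\le\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^e}).\qquad∎$$

**Lemma B.2.** *Fix $\theta$ and $0<\rho\le1/4$. Let $b_e$ be independent signs with means $\rho\theta_e$. Let $Y$ be a function of $b$ with at most $M$ values, and let $Q_\theta$ be its law. Then*
$$\sum_e\mathrm{KL}(Q_\theta\|Q_{\theta^e})\le13\rho^2\ln M.$$

*Proof.* We have $Q_{\theta^e}(Y)/Q_\theta(Y)=1+w_e$, where
$$w_e=\mathbb E\Big[\frac{1-\rho\theta_eb_e}{1+\rho\theta_eb_e}-1\ \Big|\ Y\Big].$$
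The variable inside has mean zero and is at least $-1/2$. Its two values differ by at most $5\rho$.

Since $-\ln(1+w)\le-w+w^2$ for $w\ge-1/2$, the $e$-th divergence is at most $\mathbb Ew_e^2$. Pinsker's inequality bounds this by $\frac{25}2\rho^2I(b_e;Y)$. By independence, $\sum_eI(b_e;Y)\le I(b;Y)\le\ln M$. ∎

The first two terms of Theorem 2.2 are due to Ito [2]. We include a proof for regret.

**Lemma B.3.** $\mathcal R(n,k,T)\ge c\min\{T,\ \sqrt{nT}+n\sqrt{T/2^k}\}$.

*Proof.* Let $M=2^k\wedge2n$ and $\epsilon=\frac12\wedge\frac n{4\sqrt{MT}}$. Draw $\theta\in\{\pm1\}^n$ uniformly. In each round draw a uniform element $i$ and a sign $\sigma$ with mean $\epsilon\theta_i$. The loss is $\mathbb I\{i\notin X\}$ if $\sigma=1$, and $\mathbb I\{i\in X\}$ otherwise. Each disagreement with $\{i:\theta_i=1\}$ costs $\epsilon/n$ in expectation.

The $k$ answers partition the $2n$ outcomes into at most $M$ cells. A cell with $\ell$ outcomes has probability at least $\ell/(4n)$. At most $\ell$ coordinate flips change that probability, each by at most $\epsilon/n$. Bounding KL by $\chi^2$, the divergences of one round sum to at most $4\epsilon^2M/n$.

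By the chain rule and Lemma B.1, at every time $\mathbb E\sum_i\mu_i^2\le4\epsilon^2MT/n\le n/4$. The expected number of disagreements is then at least $\frac12\sum_i(1-\mathbb E|\mu_i|)\ge n/4$. The regret is at least $\epsilon T/4$. ∎

### B.2 A loss with a narrow window

Fix disjoint sets $A,W,Z$, with $|W|=N$ even, and split $W$ into halves $B,D$. For a set $X$, define
$$\alpha=|A\setminus X|,\quad\beta=|Z\cap X|,\quad p=|B\setminus X|,\quad q=|D\cap X|,\quad d=|D|.$$
Let $\mathcal Z=\{z\in\{0,1\}^3:z_1\le z_2,\ z_3\le z_2\}$, and put
$$E(X,z)=p\,z_1+\beta(1-z_1)+q(1-z_2)+d(z_2-z_3)+\alpha z_3.$$
This is nonnegative on $\mathcal Z$. The *visible loss* is
$$G(X)=\ell(X)+\min_{z\in\mathcal Z}E(X,z),\qquad\ell(X)=\tfrac12\big(|X\cap B|-|X\cap D|\big).$$
We say that $X$ *opens* the window if $\alpha<N/2$ and $\beta<N/2$.

**Lemma B.4.** *The value $G(X)$ depends on $B$ only through $|X\cap B|$. If $X$ does not open the window, then $G(X)$ is independent of $B$ and nonnegative.*

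*Proof.* The point $z=010$ is dominated by $000$. With $w=|X\cap W|$, the points $000,011,110,111$ give
$$G(X)=-\frac w2+\min\Big\{\beta+w,\ \ \alpha+\beta+|X\cap B|,\ \ N,\ \ \alpha+\frac N2\Big\}.$$
Only the second entry involves $B$. It is at least the first if $\alpha\ge N/2$, and at least the fourth if $\beta\ge N/2$.

In either case, exchanging $B$ and $D$ preserves $G(X)$ and negates $\ell(X)$. Since $G\ge\ell$ for both choices, $G(X)\ge0$. ∎

We now plant a set $S^*$. A superscript $+$ on a count restricts it to $S^*$, and a superscript $-$ restricts it to the complement. Define $E^\pm$ from these counts, so that $E=E^++E^-$. For a slack $s>0$, the *planted loss* is
$$G^*(X)=\ell(X)+\min_{z,z'\in\mathcal Z,\ z\ge z'}\Big\{E^+(X,z)+E^-(X,z')+4s\sum_{i=1}^3(z_i-z_i')\Big\}.\tag{5}$$

**Lemma B.5.** *The function $G^*$ is submodular, $-N/4\le G^*\le G\le5N/4$, and $G^*(S^*)\le\ell(S^*)+12s$. Moreover, $G^*(X)=G(X)$ whenever there are $0\le\lambda_1\le\lambda_2\le1$ with*
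$$\begin{aligned}
&p^+\ge\lambda_1p-s,&&\beta^+\le\lambda_1\beta+s,&&d^+-q^+\ge\lambda_1(d-q)-s,\\
&\alpha^+\ge\lambda_2\alpha-s,&&d^+\le\lambda_2d+s,&&q^+\le\lambda_2q+s.
\end{aligned}\tag{6}$$

*Proof.* The expression in braces in (5) is a sum of affine terms and terms $y(1-y')$, where $y,y'$ are bits of $(X,z,z')$. It is therefore jointly submodular. The feasible pairs $(z,z')$ are closed under coordinatewise minimum and maximum. Given minimizers for $X$ and $Y$, use their minimum for $X\cap Y$ and their maximum for $X\cup Y$. This proves that $G^*$ is submodular.

Taking $z=z'$ shows that $G^*\le G$. The range follows from $|\ell|\le N/4$, nonnegativity of the braces and $E(X,110)\le N$. At $X=S^*$, the choice $z=111$, $z'=000$ makes both $E^+$ and $E^-$ vanish.

For the last claim, fix a feasible pair with $\delta=z-z'\ne0$. Then
$$E^+(X,z)+E^-(X,z')=E(X,z')+(p^+-\beta^+)\delta_1+(d^+-q^+)\delta_2+(\alpha^+-d^+)\delta_3.$$
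By (6), $(p^+-\beta^+)\delta_1\ge\lambda_1(p-\beta)\delta_1-2s$.

Let $\lambda=\lambda_1$ if $\delta_3=0$, and $\lambda=\lambda_2$ otherwise. The last two terms sum to $0$, $d^+-q^+$, $\alpha^+-d^+$ or $\alpha^+-q^+$ when $(\delta_2,\delta_3)$ equals $(0,0)$, $(1,0)$, $(0,1)$ or $(1,1)$, respectively. In each case (6) bounds this sum below by
$$\lambda\big[(d-q)\delta_2+(\alpha-d)\delta_3\big]-2s.$$
Since $E$ is affine in its second argument,
$$E^+(X,z)+E^-(X,z')\ge E(X,\bar z)-4s,\qquad\bar z=z'+(\lambda_1\delta_1,\lambda\delta_2,\lambda\delta_3).$$

The convex hull of $\mathcal Z$ is $\{z\in[0,1]^3:z_1\le z_2,\ z_3\le z_2\}$, as rounding at a uniform threshold shows. It contains $z'+\lambda\delta$. It also contains $\bar z$, which differs only by a first coordinate that is no larger and still nonnegative. Hence $E(X,\bar z)\ge\min_{\mathcal Z}E(X,\cdot)$. The penalty in (5) is at least $4s$, so no pair with $z\ne z'$ improves on $G(X)$. ∎

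### B.3 Moving layers and the planted set

Let $m\ge8$ be a multiple of 4, with $n\ge2m$, and let $N=2\lfloor n/(2m)\rfloor\ge n/(2m)$. Place $mN$ elements in layers $1,\dots,m$, each of size $N$. The losses ignore all other elements.

There are $m^2$ phases, numbered $r=0,\dots,m^2-1$. In each phase, every layer is split into ordered pairs by a fixed rule, and each pair $e$ receives a new uniform sign $\theta_e$. At the end of the phase, the sign of a pair in layer $j$ determines which member moves to layer $j+1$. The other member moves to layer $j-1$. We identify layer $0$ with $1$ and layer $m+1$ with $m$, so all layers keep size $N$.

For $0\le r\le m^2$, define
$$\phi_r(j)=\frac12+\frac12\cos^{m^2-r}\Big(\frac\pi m\Big)\cos\frac{\pi(j-1/2)}m.$$
After the last phase, put each element of layer $j$ in $S^*$ independently with probability $\phi_{m^2}(j)$.

We have $\phi_r(0)=\phi_r(1)$, $\phi_r(m+1)=\phi_r(m)$ and
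$$\phi_r(j)=\tfrac12\big(\phi_{r+1}(j-1)+\phi_{r+1}(j+1)\big).\tag{7}$$
Thus, given the signs of the phases before $r$, an element in layer $j$ at phase $r$ belongs to $S^*$ with probability $\phi_r(j)$.

The function $\phi_r$ decreases on $\{1,\dots,m\}$. Since $\cos^{m^2}(\pi/m)\ge e^{-6}$, there is a universal $c_0>0$ with
$$\phi_r(j)-\phi_r(j+1)=\cos^{m^2-r}\Big(\frac\pi m\Big)\sin\frac{\pi j}m\,\sin\frac\pi{2m}\ge\frac{c_0}m\qquad\text{for }\frac m8\le j\le\frac{7m}8.\tag{8}$$

The pairings create dependence. The usual comparison for symmetric exclusion processes shows that it does not harm concentration.

**Lemma B.6.** *Condition on the signs of the phases before $r$, and fix a set $Y$. For $\gamma,s>0$, the count $|Y\cap S^*|$ exceeds its mean by $\gamma|Y|+s$ or more with probability at most $e^{-8\gamma s}$. The same holds for the lower tail.*

*Proof.* For $\nu\in\mathbb R$, let $\psi_r=1+(e^\nu-1)\phi_r>0$. Let $j_r(a)$ be the layer of $a$ at phase $r$. We claim that $\prod_{a\in Y}\psi_r(j_r(a))$ is a supermartingale in $r$.

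Pairs move independently. By (7), a pair in layer $j$ with one member in $Y$ contributes a factor with mean $\psi_r(j)$. A pair with both members in $Y$ contributes $\psi_{r+1}(j-1)\psi_{r+1}(j+1)\le\psi_r(j)^2$. This proves the claim.

It follows that $\mathbb Ee^{\nu|Y\cap S^*|}\le\prod_{a\in Y}\psi_r(j_r(a))$, which is the moment generating function under independence. For nonempty $Y$, Hoeffding's bound then gives the tail
$$\exp\big(-2(\gamma|Y|+s)^2/|Y|\big)\le e^{-8\gamma s}.$$
The empty case is trivial. ∎

### B.4 Proof of Theorem 2.2

**Lemma B.7.** *There are universal constants $0<c_1\le1/16$ and $C_1\ge1$ with the following property. If $m\ge8$ is a multiple of 4 and*
$$\frac{C_1m^3L}n\le\rho\le\frac14,\qquad T\le\frac{c_1nm^3}{\rho^2kL},\tag{9}$$
*then $\mathcal R(n,k,T)\ge c_0\rho T/(32m)$.*

*Proof.* Let $\kappa=c_0/48$ and $s=C_0mL$. We choose $C_0$ large, then $C_1$ large, and $c_1$ small.

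The adversary draws all signs and $S^*$ in advance. It divides the rounds among the $m^2$ phases, giving each at most $\lceil T/m^2\rceil$ rounds. Let $\mathcal J=\{m/4+1,\dots,3m/4\}$.

**The visible game.** We first analyze a game with losses $G_t$, defined as follows. In round $t$, draw $j_t$ uniformly from $\mathcal J$. Let $W$ be layer $j_t$, let $A$ be the union of the layers up to $j_t-3$, and let $Z$ be the union of the layers from $j_t+3$ on.

For each pair $e$ in $W$, draw a new independent sign $b_e$ with mean $\rho\theta_e$. Let $B$ contain the members that would move to layer $j_t+1$ if the signs were $b$.

Let $\mathcal H_t$ consist of the learner's random seed, all randomness of earlier phases, and the indices $j_{t'}$ and answers from earlier rounds of the current phase. The learner's choices in round $t$ are determined by $\mathcal H_t$. For the signs of the current phase, put $\mu_{t,e}=\mathbb E[\theta_e\mid\mathcal H_t]$. Call a layer *fresh* if its pairs satisfy
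$$\sum_e\mu_{t,e}^2\le\kappa^2N/2.$$
The adversary can compute $\mu_{t,e}$ by Bayes' rule from the past queries, indices and answers. It does not need the seed.

If layer $j_t$ is fresh, let $G_t,G_t^*,\ell_t$ be the functions of Section B.2. Otherwise set all three to zero.

Any set opens the window for at most six values of $j\in\mathcal J$. Indeed, suppose it opens $j$ and some $j'\ge j+6$. Then it contains fewer than $N/2$ elements of layer $j+3$ and also misses fewer than $N/2$ of them, which is impossible.

**Many layers stay fresh.** By Lemma B.4, given $\mathcal H_t$ and $j_t$, a query that does not open the window has a constant answer. A query that opens it has at most $N$ possible answers. Averaged over $j_t$, at most $12k/m$ queries open it. By Lemma B.2, each round therefore adds at most $156\rho^2kL/m$ to the sum of divergences over coordinate flips.

At most $T/m^2$ rounds precede $t$ in its phase. Condition on the seed and the earlier phases. The chain rule, Lemma B.1 and (9) give
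$$\mathbb E\sum_e\mu_{t,e}^2\le\frac{156\rho^2kLT}{m^3}\le156c_1n.$$
A layer that is not fresh contributes more than $\kappa^2n/(4m)$ to this sum. For small $c_1$, the expected number of such layers is at most $m/4$. Since $|\mathcal J|=m/2$,
$$\mathbb P(\text{layer }j_t\text{ is fresh})\ge1/2.\tag{10}$$

**The learner gains little.** By Lemma B.4, $G_t(S_t)\ge0$ unless layer $j_t$ is fresh and $S_t$ opens its window. This event has probability at most $12/m$.

On this event, $G_t(S_t)\ge\ell_t(S_t)=\frac12\sum_eb_ey_e$, where the coefficients $y_e\in\{-1,0,1\}$ are determined by $S_t$. Given $\mathcal H_t$ and $j_t$, the mean of this quantity is at least $-\frac\rho2\sum_e|\mu_{t,e}|\ge-\rho\kappa N/4$, by Cauchy–Schwarz and freshness. Thus
$$\mathbb EG_t(S_t)\ge-\frac{3\rho\kappa N}m=-\frac{c_0\rho N}{16m}.\tag{11}$$

**The planted set gains more.** Let $t$ lie in phase $r$, and write $j=j_t$. Condition on the seed and on all randomness through phase $r$. This determines the visible game up to round $t$. It is independent of the later signs and of the final coins defining $S^*$.

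If layer $j$ is fresh, the conditional mean of $\ell_t(S^*)$ is
$$-\tfrac12\big(\phi_{r+1}(j-1)-\phi_{r+1}(j+1)\big)\sum_eb_e\theta_e.$$
Each of the $N/2$ products $b_e\theta_e$ has mean $\rho$, given $\theta$, $\mathcal H_t$ and $j_t$. By (8), (10) and Lemma B.5,
$$\mathbb EG_t^*(S^*)\le-\frac{c_0\rho N}{4m}+12s\le-\frac{3c_0\rho N}{16m}.\tag{12}$$
The last step uses (9) with $C_1\ge384C_0/c_0$.

**The planted set stays hidden.** Keep the conditioning on the seed and on all randomness through phase $r$. Set
$$\lambda_1=\frac{\phi_{r+1}(j+1)+\phi_{r+1}(j+2)}2,\qquad\lambda_2=\frac{\phi_{r+1}(j-2)+\phi_{r+1}(j-1)}2,\qquad\gamma=\frac{c_0}{2m}.$$
At phase $r+1$, the elements of $A$ lie in layers at most $j-2$. Those of $W$ lie in layers $j\pm1$, and those of $Z$ in layers at least $j+2$. By (8), the probability of belonging to $S^*$ is therefore

- at least $\lambda_2+\gamma$ on $A$;
- between $\lambda_1+\gamma$ and $\lambda_2-\gamma$ on $W$;
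- at most $\lambda_1-\gamma$ on $Z$.

Let $X$ be queried or played in round $t$. The six inequalities (6) concern the intersections of $S^*$ with $B\setminus X$, $Z\cap X$, $D\setminus X$, $A\setminus X$, $D$ and $D\cap X$. These sets are fixed under our conditioning. By Lemma B.6 at phase $r+1$, each inequality fails with probability at most $e^{-8\gamma s}$.

Let $\mathcal B$ be the event that $G_t^*$ and $G_t$ differ on some queried or played set in some round. For large $C_0$, Lemma B.5 and (9) give
$$\mathbb P(\mathcal B)\le6(k+1)Te^{-4c_0C_0L}\le\frac{c_0}{64n}\le\frac{c_0\rho}{64m}.\tag{13}$$

**The actual game.** The adversary plays
$$F_t=\frac{G_t^*+N/4}{2N}.$$
By Lemma B.5, this is submodular with values in $[0,1]$. The adversary decides freshness by the same rule as before, using the values of the visible losses at past queries.

Couple the two games with the same randomness, applying the same affine rescaling to the visible answers. Outside $\mathcal B$ their histories coincide, and the regret against $S^*$ equals
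$$\Gamma=\frac1{2N}\sum_t\big(G_t(S_t)-G_t^*(S^*)\big).$$
Both quantities always lie in $[-T,T]$. By (11) and (12), $\mathbb E\Gamma\ge c_0\rho T/(16m)$. By (13), the expected regret in the actual game is at least
$$\mathbb E\Gamma-2T\,\mathbb P(\mathcal B)\ge\frac{c_0\rho T}{32m}.\qquad∎$$

It remains to choose the parameters.

*Proof of Theorem 2.2.* Let $c_2=(c_1/C_1^2)^{1/3}$, and define
$$m_*=\Big(\frac{kTL}n\Big)^{1/3}\wedge\frac{c_2n}{L(kT)^{1/3}},\qquad Q=\sqrt{\frac{nTm_*}{kL}}=\Big(\frac{nT^2}{kL}\Big)^{1/3}\wedge\frac{\sqrt{c_2}\,n}L\Big(\frac T{k^2}\Big)^{1/3}.$$

If $m_*<8$, then $Q\le2\sqrt{nT}$, and Lemma B.3 gives $\mathcal R\ge c(T\wedge Q)$.

Otherwise, let $m$ be the largest multiple of 4 not exceeding $m_*$, so that $m\ge8$ and $m\ge m_*/2$. Put $\rho=\sqrt{c_1nm^3/(kTL)}$. The second condition in (9) then holds with equality. The first entry of $m_*$ gives $\rho\le\sqrt{c_1}\le1/4$, and the second gives $\rho\ge C_1m^3L/n$. Lemma B.7 yields
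$$\mathcal R\ge\frac{c_0}{32}\sqrt{\frac{c_1nTm}{kL}}\ge cQ.$$

In both cases $\mathcal R\ge c(T\wedge Q)$. Combining this with Lemma B.3 proves the theorem. ∎
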